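# All facets with 0/1-coefficients for the discrete lot-sizing and scheduling problem, and their separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Valid inequalities with 0/1-coefficients are studied for the single-item discrete lot-sizing and scheduling problem with $T$ periods, with overproduction allowed and no demand in the first period. Van Hoesel and Kolen characterized the facets in one subclass, the hole-bucket inequalities, and separated them in $O(T^5)$ time. Both results are extended here to the whole class. Four conditions, testable in $O(T^2)$ time, are necessary and sufficient for such an inequality with positive right-hand side to define a facet. Given a point of the linear programming relaxation, a violated facet of this type is found in $O(T^5)$ time whenever one exists. For hole-bucket inequalities the time is reduced to $O(T^3)$. If start-up variables may also have coefficient 2, then deciding whether a violated valid inequality exists is NP-complete.

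**Key words:** Lot-sizing, Start-ups, Facets, Separation, Computational Complexity.

**AMS Subject classification:** 90B30, 90C57.

## 1 Introduction

A production plan has to balance the cost of keeping stock against the fixed cost of preparing a machine. When periods are long, this trade-off is described by economic lot-sizing models. When they are short, a machine either runs for a whole period or stands idle, and a fixed cost is paid each time it is started. This leads to the Discrete Lot-sizing and Scheduling Problem (DLSP); see Fleischmann [7]. In both settings, inequalities for a single item serve as cutting planes for problems with many items.

For the uncapacitated economic lot-sizing problem of Wagner and Whitin [14], the convex hull was described by Barany, Van Roy and Wolsey [1]. Many extensions are treated by Pochet and Wolsey [13].

For the single-item DLSP, van Hoesel and Kolen [10] give a linear description with additional variables. In the original variables, van Eijl and van Hoesel [6] give a partial description that suffices for Wagner–Whitin costs. Van Eijl [5] investigates facets with 0/1 production coefficients and separates particular families of them. Facets for the related model with set-up variables are derived by Magnanti and Vachani [12] and by Magnanti and Sastry [11].

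The work closest to ours is that of van Hoesel and Kolen [9]. With production variables $x_t$ and start-up variables $y_t$, they consider the inequalities $\sum_{t\in X}x_t+\sum_{t\in Y}y_t\ge\gamma$, where $\gamma$ is a positive integer and $1\notin Y$. Under the restriction $X\cap Y=\emptyset$ they characterize the facets and give an $O(T^5)$ separation algorithm. The restriction splits the left-hand side into disjoint buckets, on which their greedy algorithm depends. We remove it from both results without increasing the running time. To our knowledge, no polynomial separation algorithm for the whole class was known.

Section 2 fixes the model and the notation. In section 3 we characterize the facet-defining 0/1-inequalities (Theorem 2). In section 4 we separate them in $O(T^5)$ time (Theorem 5), and we separate the class of [9] in $O(T^3)$ time (Theorem 8). We also prove that separation of valid inequalities becomes NP-complete when start-up coefficients 2 are admitted (Theorem 9). Section 5 discusses the scope of the results.

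## 2 Preliminaries

### 2.1 Integer programming formulation

We write $[s,t]=\{s,\dots,t\}$. The demands are $d_t\in\{0,1\}$, and $D_t=d_1+\dots+d_t$. With $x_0=0$, the feasible solutions are given by

$$x_1+\dots+x_t\ge D_t,\qquad x_t\le x_{t-1}+y_t,\qquad x_t,y_t\in\{0,1\}\qquad(1\le t\le T).\tag{1}$$

We assume throughout that $d_1=0$ and $D_T\ge1$. The convex hull of (1) then has dimension $2T$ [9, Theorem 1]. Running times count arithmetic operations and comparisons.

A *0/1-inequality* is an inequality

$$\sum_{t\in X}x_t+\sum_{t\in Y}y_t\ge\gamma\tag{2}$$

in which $\gamma$ is a positive integer and $1\notin Y$. The last requirement excludes no facet: if $1\in Y$, then equality in a valid inequality (2) forces $y_1=x_1$. As in [9], a feasible solution attaining equality in a valid inequality is called *optimal*.

Let $a$ and $b$ be the incidence vectors of $X$ and $Y$, and put $b_{T+1}=0$. A period outside $X\cup Y$ is a *hole*. A period in $X\cap Y$ is a *joint*.

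### 2.2 Idle sets

The *idle set* of a solution is $W=\{t:x_t=0\}$. We write $W+t$ and $W-t$ for adding and deleting one period. Put $E_t=t-D_t$. A set $W$ is the idle set of a feasible solution if and only if

$$|W\cap[1,t]|\le E_t\qquad(1\le t\le T).$$

Such a set is *admissible*. The sequence $E_t$ is nondecreasing and $1\le E_t\le T-1$ for $t\ge1$, so every singleton is admissible. A period $t\in W$ is *removable* from $W$ if $W-t$ is admissible. Counting gives two facts.

**(A1)** Admissibility is preserved when a period is deleted or is replaced by a later period outside the set. Hence, if $t$ is removable from $W$, so is every earlier period of $W$.

**(A2)** If $W$ has a removable period, $t\in W$, and $W\cap[1,t-1]$ is admissible, then $t$ is removable.

For a given $W$, the left-hand side of (2) is minimized by the *minimal start-ups* $y_t=(x_t-x_{t-1})^+$. Its value is then $|X|-\Phi(W)$, where

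$$\Phi(W)=\sum_{t\in W}(a_t-b_{t+1})+\sum_{\{t,t+1\}\subseteq W}b_{t+1}.\tag{3}$$

Put $\nu=|X|-\gamma$. Then (2) is valid if and only if $\Phi(W)\le\nu$ for all admissible $W$. An admissible set with $\Phi(W)=\nu$ is called optimal. For $t\in W$ we use the difference

$$\delta(W,t)=\Phi(W)-\Phi(W-t)=a_t+b_t\,\mathbf 1[t-1\in W]-b_{t+1}\,\mathbf 1[t+1\notin W].\tag{4}$$

## 3 The 0/1-inequalities

### 3.1 Holes, buckets and joints

Let (2) be valid. The first three facet conditions are the following.

**(F1)** Each variable occurring in (2) has value one in some optimal solution.

**(F2)** If $t\in X$ and $t+1\in Y\setminus X$, then some optimal solution has $x_t=1$ and $x_{t+1}=0$.

**(F3)** For each hole $t$, some optimal solution has $x_t=0$.

For an interval $B=[l,r]$, put $z(B)=x_l+y_{l+1}+\dots+y_r$. With minimal start-ups, $z(B)$ is the number of production batches (maximal runs of production periods) that meet $B$. Put also

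$$\rho_t=a_t+b_t-b_{t+1}.$$

**Lemma 1** *Suppose that (2) is valid and satisfies F1. Then $\rho_t\in\{0,1\}$ for all $t$. Let $l_1<\dots<l_m$ be the periods of $X$.*

*(i) There are exactly $m$ periods $r_1<\dots<r_m$ with $\rho_{r_i}=1$. They satisfy $l_i\le r_i$, and $r_i\le l_{i+1}$ for $i<m$. The left-hand side of (2) is $\sum_i z(B_i)$, where $B_i=[l_i,r_i]$.*

*(ii) $\Phi(W)$ is at most the number of intervals $B_i$ contained in $W$, with equality if $W$ is a union of such intervals.*

**Proof.** If $\rho_t=-1$, then $t$ is a hole and $t+1\in Y$. An optimal solution with $y_{t+1}=1$ could be improved by setting $x_t=y_t=1$ and $y_{t+1}=0$.

If $\rho_t=2$, then $t\in Y$, so F1 gives an optimal set $W$ with $t-1\in W$ and $t\notin W$. By (4), $\Phi(W+t)=\nu+2$. Deleting the first period of $W+t$ lowers $\Phi$ by at most one and gives an admissible set, a contradiction.

Part (i) follows from $b_{t+1}=\sum_{s\le t}(a_s-\rho_s)\in\{0,1\}$ and $b_{T+1}=0$.

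For (ii), observe that $\Phi(W)=\sum_i(1-z(B_i))$ with minimal start-ups. A term equals one exactly when $B_i\subseteq W$. It is negative only if a maximal run of $W$ lies strictly inside $B_i$. This cannot happen when $W$ is a union of the intervals, since none of them contains another. □

We call the intervals $B_i$ *buckets*. Two consecutive buckets may share a period, and the shared periods are the joints. A bucket of size one meets no other bucket. If there are no joints, (2) is a *hole-bucket inequality* in the sense of [9].

The argument for (ii) applies to any family of buckets of this form. It shows that validity is equivalent to the statement that *no admissible set contains more than $\nu$ buckets*.

The last condition is stated for inequalities satisfying F1.

**(F4)** If $m\ge2$, then every bucket is admissible, that is, $D_{r_i}<l_i$ for all $i$.

**Theorem 2** *A valid 0/1-inequality is facet-defining if and only if it satisfies F1–F4. Validity and F1–F4 can be tested in $O(T^2)$ time.*

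For the test, use the usual dynamic programming network, whose nodes record a period $t$, its ending stock and $x_t$. It has $O(T^2)$ arcs. A forward and a backward shortest path computation give the minimum of the left-hand side. They also show which pairs $(x_{t-1},x_t)$ occur in optimal solutions. The characterization is proved in the next two subsections.

**EXAMPLE.** Let $T\ge5$, with demand in periods $T-1$ and $T$ only. Partition the horizon into intervals of size one and three. Let an interval $\{t\}$ contribute $x_t$, and let $[t,t+2]$ contribute $x_t+x_{t+1}+y_{t+1}+y_{t+2}$. The sum is at least 2 in every feasible solution. Solutions with two production periods establish F1 and F2, there are no holes, and F4 holds. This gives exponentially many facets that are not hole-bucket inequalities.

### 3.2 Necessary conditions

**Lemma 3** *Suppose that a valid 0/1-inequality violates one of F1–F4. According to the first condition violated, it is the sum of the following two valid inequalities.*

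| Violation | First inequality | Second inequality |
|---|---|---|
| F1, for some variable | (2) with that variable deleted | nonnegativity of that variable |
| F2, at $t$ | (2) with $x_t+y_{t+1}$ replaced by $x_{t+1}$ | $x_t+y_{t+1}-x_{t+1}\ge0$ |
| F3, at $t$ | (2) with $x_t$ added and right-hand side $\gamma+1$ | $-x_t\ge-1$ |
| F4, for $B_i$ | $\sum_{j\ne i}z(B_j)\ge\gamma-1$ | $z(B_i)\ge1$ |

*In particular, it is not facet-defining.*

**Proof.** It suffices to check the first inequality on solutions with minimal start-ups. In the first three rows, the second inequality has slack zero or one on these solutions. When its slack is one, the solution is not optimal, so (2) has slack at least one. Thus the difference is valid.

In the last row, the second inequality is valid because $B_i$ is not admissible. The first is valid because no admissible set contains more than $\nu=(m-1)-(\gamma-1)$ of the remaining buckets.

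In each row the second inequality defines a hyperplane different from that of (2), and all optimal solutions lie in both hyperplanes. □

### 3.3 Sufficient conditions

Assume F1–F4. We first introduce sets that yield several optimal solutions at once.

Call $W$ *critical* if $\Phi(W)>\nu$ and $W$ has a removable period. Then $\min W$ is removable and $\delta(W,\min W)\le1$. Consequently,

$$\Phi(W)=\nu+1,\qquad \min W\in X,\qquad \delta(W,t)\ge1\ \text{ for every removable }t.\tag{5}$$

A removable period $t$ of a critical set is *simple* if $\delta(W,t)=1$, that is, if $W-t$ is optimal. By (4), a removable period $t$ is simple if $t-1\notin W$, and also if $t$ is not a joint.

We say that $W$ *starts with* the bucket $B=[l,r]$ if $W\cap[1,r]=B$ and $r+1\notin W\cap Y$. In that case $\Phi(W)=1+\Phi(W\setminus B)$. If moreover $W$ is critical and $m\ge2$, then $k=\min(W\setminus B)$ exists and is removable, by F4 and A2. It is simple, because $k-1\notin W$ or $k\notin Y$.

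Let $B=[l,r]$ be a bucket. Let $W$ be an optimal set with $r\notin W$, and with $r-1\in W$ if $l<r$. We call $R=W+r$ a *witness* of $r$. Since $\delta(R,r)\ge\rho_r=1$, the set $R$ is critical. By (5), the period $r$ is simple and $r+1\notin R\cap Y$. Moreover $B\subseteq R$: if $t\in R$ and $l<t<r$, then $t$ is removable and $a_t=0$, so (5) forces $t-1\in R$. By F1, every $r_i$ has a witness $R_i$. Note that $R_1$ starts with $B_1$.

Now let $a'x+b'y=\gamma'$ be an equation satisfied by all optimal solutions. After subtracting a multiple of (2), we may assume $a'_{l_1}=0$. We have to show that $a'=b'=0$. Define $\Phi'$, $\delta'$ and $\rho'$ from $a'$ and $b'$ by the formulas above, with $b'_{T+1}=0$.

**Step 1: $b'_t=0$ for $t\notin Y$.**

It suffices to find an optimal set that does not force a start-up in period $t$, since $y_t$ can then take either value.

If $t>1$, then $t-1$ is a hole or the last period $r_i$ of a bucket. A hole can be deleted from any optimal set, and $R_i-r_i$ is optimal.

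If $t=1$, we need an optimal set containing period 1. If 1 is a hole, use F3. If $l_1=1$ and $m=1$, then $\nu=0$ and $\Phi(\{1\})=\rho_1\ge0$, so $\{1\}$ is optimal. If $l_1=1$ and $m\ge2$, delete $\min(R_1\setminus B_1)$ from $R_1$.

In particular $b'_1=0$, and therefore $\Phi'$ is constant on the optimal sets.

**Step 2: $a'_t=0$ if $a_t=0$, and $\rho'_t=0$ if $\rho_t=0$.**

If $W$ is optimal and $t\in W$, then $\delta(W,t)\ge0$, and equality implies $\delta'(W,t)=0$. For a hole, both claims follow from this and F3.

Let $t\in Y\setminus X$, and suppose that $W$ is optimal with $t-1\notin W$ and $t\in W$. Then $\delta(W,t)=-b_{t+1}\mathbf 1[t+1\notin W]$, which must vanish. Hence $a'_t=0$, and $W-t$ is optimal and contains $t+1$ if $t+1\in Y$. Such a set $W$ exists by F2 if $t-1\in X$. Otherwise $t-1\in Y\setminus X$, and it exists by induction on $t$.

Finally, suppose that $\rho_t=0$ and $t$ is not a hole. Then $t+1\in Y$, so F1 gives an optimal $W$ with $t\in W$ and $t+1\notin W$. Now $\delta(W,t)=-b_t\mathbf 1[t-1\notin W]$ must vanish, and $\rho'_t=\delta'(W,t)=0$.

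**Step 3: prices of critical sets.**

For a critical set $W$, the number $\delta'(W,t)$ is the same for all simple $t$. Call it the *price* $\pi(W)$. From (4), (5) and Step 1 we obtain the following rules.

- **(P1)** If $t$ is removable and $t-1\notin W$, then $\pi(W)=a'_t$. This applies to $t=\min W$.
- **(P2)** If $t$ is removable and is not a joint, then $\pi(W)=a'_t+b'_t$.
- **(P3)** If $W$ is a witness of $r$, then $\pi(W)=\rho'_r$.
- **(P4)** If $m\ge2$, $W$ starts with $B$ and $k=\min(W\setminus B)$, then $\pi(W)=a'_k$.

If $a'=0$, then all prices vanish. Thus $\rho'=0$ by P3 and Step 2, so $b'=0$ and we are done.

Suppose instead that $t=l_i$ is the first period with $a'_t\ne0$. This $t$ is fixed for the rest of the proof. We have $i\ge2$, so all buckets are admissible. Every critical set whose minimum precedes $t$ has price zero. Hence $\rho'_{r_j}=0$ for $j<i$, and therefore $b'_t=0$.

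Put $p=|B_1|$, $Q=R_1\setminus B_1$ and $k=\min Q$. Then $\Phi(Q)=\nu$, so $Q$ contains $\nu$ buckets. Also $a'_k=0$ by P4. Applying A1 to $R_1-r_1$ gives

$$Q\cup J\ \text{ is admissible whenever }J\subseteq[r_1,T]\text{ and }|J\setminus Q|<p.\tag{6}$$

**Step 4: an exchange.**

*Suppose that $t\in Q$ and that $U$ is critical with minimum $t$. Then there are a period $j\in U\setminus Q$ and a critical set $V$ of price zero such that every period of $U\cap[1,j]$ belongs to $V$ and is removable from $V$.*

Since $U$ is not admissible, (6) gives $|U\setminus Q|\ge p$. Let $J$ consist of the first $p$ periods of $U\setminus Q$. Put $j=\max J$ and $V=Q\cup J$.

The pair $(V,U\setminus J)$ agrees with $(Q\cup U,Q\cap U)$ up to period $j$, and with $(Q,U)$ afterwards. In passing from $(Q,U)$ to this pair, the only term of (3) that can be lost belongs to $\{j,j+1\}$. It is lost at most once, because $j\notin Q$. Thus

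$$\Phi(V)+\Phi(U\setminus J)\ge\Phi(Q)+\Phi(U)-1=2\nu.$$

Suppose that $\Phi(U\setminus J)\ge\nu$, and put $V'=B_1\cup(U\setminus J)$. Since $t\in Q$, the set $V'$ starts with $B_1$ and its next period is $t$. So $\Phi(V')>\nu$. The set $V'-l_1$ is admissible: up to $j$ it is contained in $R_1-l_1$, and for $s\ge j$ it has as many periods in $[1,s]$ as $U-t$. Hence $V'$ is critical. Its price is zero by P1 and $a'_t$ by P4, a contradiction.

Therefore $\Phi(V)>\nu$. By (6), $j$ is removable from $V$, and so are all earlier periods of $V$. Finally $\min V=k$, so $\pi(V)=0$.

**Step 5: the contradiction.** We distinguish two cases.

**Case 1.** *The periods $t$ and $t+1$ are not both joints.*

The bucket $B_i$ contains a period $q$ that is not a joint and satisfies $a'_q+b'_q=a'_t$. If $t$ is not a joint, take $q=t$. Otherwise $t=r_{i-1}$ and we take $q=t+1$, for which $a'_q=0$ and $b'_q=a'_t+b'_t-\rho'_t=a'_t$.

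By P2, the set $U=R_i$ has price $a'_t\ne0$. So its minimum is $t$, and it starts with $B_i$.

Suppose that $|B_i|\ge p$. The set $V'=B_1\cup(U\setminus B_i)$ starts with $B_1$, and $\Phi(V')=\nu+1$. The set $V'-l_1$ is admissible: up to $r_i$ it is contained in $B_1$, and for $s\ge r_i$ it has at most as many periods in $[1,s]$ as $U-t$. By P4 and P1, $\pi(U)=\pi(V')=0$, a contradiction.

So $|B_i|<p$, and $Q\cup B_i$ is admissible by (6). As $Q$ already contains $\nu$ buckets, $B_i\subseteq Q$. In Step 4 we then have $j>r_i$, so $q$ is removable from $V$. By P2, $0=\pi(V)=a'_t$, a contradiction.

**Case 2.** *The periods $t$ and $t+1$ are both joints.*

Let $[u,v]$ be the maximal interval of joints containing them. Then $[s,s+1]$ is a bucket for $u\le s<v$. Moreover, $u=r_g$ for some $g<i$, the period $u-1\in B_g$ is not a joint, and $v+1\in Y\setminus X$. Define

$$W_u=R_g,\qquad W_{s+1}=W_s-e_s+(s+1)\quad(u\le s<v),\qquad\text{where }e_s=\min W_s.$$

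By induction, $W_s$ is a witness of $s$. Indeed, $e_s<s$ and $s+1\notin W_s$, so $W_s-e_s$ is an optimal set that contains $s$ but not $s+1$.

*(a) There is a critical set $U$ with minimum $t$ and with a simple period $q\in[t+1,v+1]$ such that $[t,q]\subseteq U$.*

Let $Z$ be critical with minimum $s\in[u,v]$. By (5), $s+1\in Z$. A period with $\delta=2$ is a joint with both neighbours in $Z$. Hence there is a first period $q(Z)>s$ of $Z$ with $\delta(Z,q(Z))\le1$, and it satisfies $q(Z)\le v+1$ and $[s,q(Z)]\subseteq Z$. It is simple whenever it is removable.

If $e_s=t$ for some $s$, take $U=W_s$. Then $q(U)\le s$, so $q(U)$ is removable.

Otherwise $t$ is never deleted in the construction, and $[t,v]\subseteq W_v-e_v$ is admissible. By A2, $q(Z)$ is then simple for every critical $Z$ with minimum in $[t,v]$. We construct critical sets $Z_v,Z_{v-1},\dots,Z_t$.

For $Z_s$, take an optimal $W$ with $s\notin W$ and $s+1\in W$; for $s=v$ it exists by F2. Put $Z_s=W+s$. Since $\delta(Z_s,s)=1+\mathbf 1[s-1\in W]$, the set $Z_s$ is critical and $s-1\notin Z_s$. It has a simple period other than $s$, namely $\min Z_s$ or $q(Z_s)$. Deleting that period gives the optimal set needed for $s-1$.

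By P1, $\pi(Z_t)=a'_t\ne0$, so $\min Z_t=t$. Take $U=Z_t$ and $q=q(U)$.

*(b) No bucket of size one precedes $t$. In particular, $p\ge2$.*

If $\{h\}$ were such a bucket, then $U-q+h$ would be critical and would start with $\{h\}$. Its price would be zero by P1 and $a'_t$ by P4.

*(c) $\rho'_s=0$ for $u\le s\le v$.*

Since $\pi(W_u)=0$, it suffices by P3 to find a period that is simple in every $W_s$ with the same value of $\delta'$.

The set $W_u$ has a simple period $w\notin\{e_u,u\}$. If $e_u<u-1$, take $w=u-1$. Otherwise $W_u$ starts with $B_g$, and we take $w=\min(W_u\setminus B_g)$.

Suppose that $s<v$ and that $w\notin\{e_s,s\}$ is simple in $W_s$. The period $e_s\in X$ precedes $t$ or is a joint, so it is not a bucket of size one. Thus $e_s+1\in Y$, and (5) gives $e_s+1\in W_s$. So $e_{s+1}=e_s+1$. By (5) applied to $W_{s+1}$, this period is a joint and $e_s+2\in W_{s+1}$. It follows that either $e_s+1=s$ or $\delta(W_s,e_s+1)=2$. In both cases $w\ne e_s+1$. Hence $w\notin\{e_{s+1},s+1\}$.

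A neighbour of $w$ can now enter or leave the set only if $w=s+2$. In that case $w\notin Y$, because $W_{s+1}$ is a witness of $s+1$. So $\delta$ and $\delta'$ are unchanged at $w$. By A1, $w$ remains removable. This proves (c).

*(d) Conclusion.*

If $q\le v$, then $U$ is a witness of $q$, and (c) gives $a'_t=\pi(U)=0$. So $q=v+1$, which is not a joint.

Suppose that $t\in Q$, and let $s=\min(U\setminus Q)$. If $s\le v$, then $s$ is a joint with $s-1\in Q$, so $\Phi(Q+s)>\nu$. This contradicts (6), since $p\ge2$. Hence $j\ge s\ge q$ in Step 4. The period $q$ is then removable from both $U$ and $V$, and P2 gives $\pi(U)=\pi(V)=0$, a contradiction.

Finally, suppose that $t\notin Q$. The set $V=Q\cup B_i=Q\cup\{t,t+1\}$ contains more than $\nu$ buckets. By (6) and (b), $t+1\notin Q$ and $Q+t$ is admissible. Since $\delta(Q+t,t)=\mathbf 1[t-1\in Q]$, we have $t-1\notin Q$, and $Q+t$ is optimal. Thus $V$ is a witness of $t+1$, and $\pi(V)=a'_t$ by P1. But also $\pi(V)=a'_k=0$, by P1 if $k<t$ and by P4 if $k>t$.

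This last contradiction proves Theorem 2. □

**Corollary 4** *Suppose that a point of the linear programming relaxation of (1) violates a given valid 0/1-inequality. Then a violated facet-defining 0/1-inequality can be found in $O(T^3)$ time. If the given inequality is a hole-bucket inequality, so is the one found.*

**Proof.** As long as one of F1–F4 fails, apply Lemma 3 and keep a violated summand. This is again a 0/1-inequality, and no joint is created.

Passing to the first summand decreases $|X|+2|Y|-2\gamma$. For F4 this uses the fact that an inadmissible bucket has size at least two. The quantity lies between $-T$ and $3T$.

The second summand can be violated only in the row of F4. This happens at most once, because afterwards $|X|=\gamma=1$, and then F1 implies F3 and F4. So there are $O(T)$ rounds, each taking $O(T^2)$ time. □

## 4 Separation for the 0/1-inequalities

In this section $(\bar x,\bar y)$ is a point of the linear programming relaxation of (1).

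**Theorem 5** *In $O(T^5)$ time one can decide whether $(\bar x,\bar y)$ violates a valid 0/1-inequality. If it does, one can find within the same time a most violated one, and also a violated facet-defining one.*

We choose the coefficients period by period along a path in a network. The best right-hand side depends on the earlier coefficients through two functions of the stock, which cannot be stored in a node. We show that two parallel supporting lines carry enough information.

### 4.1 Supporting lines

Fix 0/1-vectors $a,b$ with $b_1=b_{T+1}=0$. Consider the schedules $(x_1,\dots,x_t)$ whose stock is nonnegative at the end of periods $1,\dots,t-1$. Their stock $s$ at the end of period $t$ takes all values in $[-d_t,E_t]$. For $\sigma\in\{0,1\}$, let $f_t^\sigma(s)$ be the minimum of

$$\sum_{v=1}^t\bigl(a_vx_v+b_{v+1}(x_{v+1}-x_v)^+\bigr),\qquad\text{where }x_{t+1}=\sigma,$$

over the schedules with ending stock $s$. Define

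$$\mu_t^\sigma(\lambda)=\min_{0\le s\le E_t}\bigl(f_t^\sigma(s)-\lambda s\bigr),\qquad \hat\mu_t^\sigma(\lambda)=\min_{-d_t\le s\le E_t}\bigl(f_t^\sigma(s)-\lambda s\bigr),$$

and $\mu_0^\sigma(\lambda)=0$. Distinguishing the two values of $x_t$ gives

$$\hat\mu_t^\sigma(\lambda)=\lambda d_t+\min\bigl\{\mu_{t-1}^0(\lambda)+\sigma b_{t+1},\ \mu_{t-1}^1(\lambda)+a_t-\lambda\bigr\}.\tag{7}$$

The next lemma is where the bound $b_t\le1$ matters.

**Lemma 6** *For $\sigma,\tau\in\{0,1\}$ and integers $-d_t\le i\le s\le c\le E_t$,*

$$f_t^\sigma(s)+f_t^\tau(i+c-s)\le f_t^\tau(i)+f_t^\sigma(c)+1.$$

**Proof.** Let $x$ attain $f_t^\tau(i)$ and let $x'$ attain $f_t^\sigma(c)$. The stock of $x'$ minus the stock of $x$ runs from $0$ to $c-i$ in steps of size at most one. Let $u\in[0,t]$ be the last time at which it equals $c-s$. From then on it is at least $c-s\ge0$.

Exchange the parts of $x$ and $x'$ after period $u$, including coordinate $t+1$. From period $u$ on, both new schedules have at least the stock of $x$. One ends with stock $s$ and last coordinate $\sigma$. The other ends with stock $i+c-s$ and last coordinate $\tau$.

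The total cost changes only through the start-ups in period $u+1$. If both new schedules have one, then so did both old schedules. The increase is therefore at most $b_{u+1}\le1$. □

List the fractions between $0$ and $1+1/T$, inclusive, that have denominator at most $T$. Let $\lambda_1<\dots<\lambda_K$ be the midpoints of consecutive fractions. Then $K=O(T^2)$, $\lambda_1=1/(2T)$ and $\lambda_K>1$. Define the rounding operation

$$\operatorname{rd}_{i,j}(\theta)=\min_{s\in[0,T-1]}\bigl(\lceil\lambda_i s+\theta\rceil-\lambda_j s\bigr).$$

It is nondecreasing in $\theta$ and commutes with adding an integer. Also $\operatorname{rd}_{j,j}(\theta)\ge\theta$. Since $f_t^\sigma$ is integer-valued,

$$\theta\le\mu_t^\sigma(\lambda_i)\quad\Longrightarrow\quad\operatorname{rd}_{i,j}(\theta)\le\mu_t^\sigma(\lambda_j).\tag{8}$$

This is integer rounding in the spirit of Chvátal [3]. It loses nothing here, because the relevant parts of the functions are rounded lines, as for the digitally convex sets of discrete geometry (see [2]).

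**Lemma 7** *For every $t\ge1$ and every $j$, at least one of the following holds.*

*(i) $\mu_t^\sigma(\lambda_j)=\operatorname{rd}_{j,j}(\hat\mu_t^\sigma(\lambda_j))$ for both $\sigma$.*

*(ii) $j<K$, and $\mu_t^\sigma(\lambda_j)=\operatorname{rd}_{j+1,j}(\mu_t^\sigma(\lambda_{j+1}))$ for both $\sigma$.*

**Proof.** We omit the index $t$. Let $\ell$ be a line of slope at least $\lambda_j$ with $\ell\le f^\sigma$ on $[0,E_t]$. Suppose that, for some $c\ge0$, we have $\ell(c)=f^\sigma(c)$ and $f^\sigma-\ell<1$ on $[0,c]$. Then

$$\min_{s\in[0,T-1]}\bigl(\lceil\ell(s)\rceil-\lambda_js\bigr)=\mu^\sigma(\lambda_j).\tag{9}$$

Indeed, the left side is at most the right side because $\lceil\ell\rceil\le f^\sigma$. Conversely, $\lceil\ell\rceil=f^\sigma$ on $[0,c]$, and no term with $s>c$ is smaller than the term with $s=c$.

**Case 1.** *$j<K$, and $\hat\mu^\tau(\lambda_{j+1})<\mu^\tau(\lambda_{j+1})$ for some $\tau$.*

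Put $e^\sigma(s)=f^\sigma(s)-\lambda_{j+1}s-\mu^\sigma(\lambda_{j+1})$. These functions are nonnegative for $s\ge0$, whereas $e^\tau(-1)<0$. Take either $\sigma$, and choose $c\ge0$ with $e^\sigma(c)=0$. For $0\le s<c$, Lemma 6 gives

$$e^\sigma(s)\le e^\sigma(s)+e^\tau(c-1-s)\le e^\tau(-1)+e^\sigma(c)+1<1.$$

So (9) yields (ii).

**Case 2.** *Otherwise.* We prove (i).

Take either $\sigma$ and write $f=f^\sigma$. If $\hat\mu^\sigma(\lambda_j)=\mu^\sigma(\lambda_j)$, the equality in (i) follows from (8) and $\operatorname{rd}_{j,j}(\theta)\ge\theta$. So suppose that $s=-1$ is the only minimizer of $f(s)-\lambda_js$.

Adding production in the first idle period of a schedule costs at most one, so $f(0)\le f(-1)+1$. Hence $\lambda_j<1$ and $j<K$. Let

$$\Lambda=\min_{0\le s\le E_t}\frac{f(s)-f(-1)}{s+1},$$

and let $c$ be the smallest minimizer. As we are not in Case 1, $\lambda_j<\Lambda\le\lambda_{j+1}$. Thus $\Lambda$ is the only fraction with denominator at most $T$ between $\lambda_j$ and $\lambda_{j+1}$.

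Consider the lines through $(-1,f(-1))$ with slopes $\lambda_j$ and $\Lambda$. By the last remark, they have the same ceilings at $s=0,\dots,T-1$. The first line is $\lambda_js+\hat\mu^\sigma(\lambda_j)$. Call the second $\ell$, and put $e=f-\ell$.

For $0\le s<c$, Lemma 6 gives $e(s)+e(c-1-s)\le1$. Both terms are positive by the choice of $c$. Hence $e(s)<1$, and (9) yields the equality in (i). □

### 4.2 The network

**Proof of Theorem 5.** Let $\Theta_j=\{k-\lambda_js:k\in\mathbb Z,\ s\in[0,T-1]\}$. The nodes are the quadruples $(t,j,\theta^0,\theta^1)$ with $0\le t\le T$, $1\le j\le K$ and

$$\theta^0,\theta^1\in\Theta_j,\qquad -1<\theta^0\le0,\qquad 0\le\theta^1-\theta^0\le1.$$

There are $O(T^5)$ nodes. Paths start at any node $(0,j,0,0)$ and end at any node with $t=T$. There are two kinds of arcs. For each arc we compute two numbers $\eta^0,\eta^1$ and its *gain* $g=\lceil\eta^0\rceil$.

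*An arc representing period $t$.* Such an arc leaves $(t-1,j,\theta^0,\theta^1)$ for each choice of $a_t,b_{t+1}\in\{0,1\}$, subject to $b_{T+1}=0$. We put

$$\eta^\sigma=\operatorname{rd}_{j,j}\bigl(\lambda_jd_t+\min\{\theta^0+\sigma b_{t+1},\ \theta^1+a_t-\lambda_j\}\bigr).$$

Its length is $a_t\bar x_t+b_{t+1}\bar y_{t+1}-g$, where the second term is absent for $t=T$.

*An arc representing a change of slope.* This arc leaves $(t,j+1,\theta^0,\theta^1)$. We put $\eta^\sigma=\operatorname{rd}_{j+1,j}(\theta^\sigma)$. Its length is $-g$.

In both cases the arc enters $(t,j,\eta^0-g,\eta^1-g)$. This is a node, because rounding is monotone and commutes with adding one. The network is acyclic, and at most five arcs leave each node. For each $j$, the rounding operations are applied to only $O(T)$ different arguments modulo one. They can therefore be tabulated in $O(T^4)$ time.

A path determines $a$ and $b$. Let $\gamma$ be its total gain, so that its length is $a\bar x+b\bar y-\gamma$. If $G$ is the gain accumulated on reaching $(t,j,\theta^0,\theta^1)$, then (7) and (8) show by induction that

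$$G+\theta^\sigma\le\mu_t^\sigma(\lambda_j)\qquad(\sigma=0,1).\tag{10}$$

At the last node this gives $f_T^0(s)\ge\gamma+\theta^0>\gamma-1$ for all $s\ge0$. Hence $ax+by\ge\gamma$ is valid.

Conversely, fix $a$ and $b$. For every $(t,j)$ there is a partial path with these coefficients that attains equality in (10) for both $\sigma$. This follows by induction on $t$ and, for fixed $t$, by downward induction on $j$: use a period arc in case (i) of Lemma 7 and a slope arc in case (ii).

For $(t,j)=(T,1)$ the total gain is $\lceil\mu_T^0(\lambda_1)\rceil$. Since $0\le\lambda_1s<1$, this equals $\min_{s\ge0}f_T^0(s)$, the largest valid right-hand side.

Consequently, a violated valid 0/1-inequality exists if and only if some path has negative length. Such a path has $\gamma\ge1$, since the point is nonnegative. A shortest path is found in $O(T^5)$ time and gives a most violated inequality. Corollary 4 then gives a violated facet. □

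### 4.3 Hole-bucket inequalities

Without joints, one line with an integer parameter suffices.

**Theorem 8** *For valid hole-bucket inequalities, the tasks of Theorem 5 can be carried out in $O(T^3)$ time.*

**Proof.** Fix disjoint buckets, and let $t$ be zero, a hole or the last period of a bucket. A *selection* for $[1,t]$ is a schedule, feasible through period $t$, that produces in all holes and uses each bucket fully or not at all. The largest valid right-hand side is the least number of buckets used by a selection for $[1,T]$.

Let $n_t(k)$ be the largest production of a selection with $k$ buckets. Put $h_t(p)=\max_k(n_t(k)-pk)$ for $p\in[1,T]$, so that $h_0(p)=0$. An integer upper bound $h$ on $h_t(p)$ gives new upper bounds by three rules.

1. After a further hole, the bound is $h+1$.
2. After a further bucket of size $L$, the bound is $h+(L-p)^+$.
3. Every selection uses at least $\lceil(D_t-h)/p\rceil$ buckets. Hence $h_t(p+1)\le h-\lceil(D_t-h)/p\rceil$.

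We show that these rules produce every $h_t(p)$ exactly. The argument rests on concavity, which also underlies the greedy algorithm of [9].

Let $n$ be the function before the last hole or bucket. Put $\hat n(k)=n(k)+1$ for a hole, and $\hat n(k)=\max\{n(k),n(k-1)+L\}$ for a bucket, omitting undefined terms. The stock is monotone within a full or empty bucket, so $n_t$ is the restriction of $\hat n$ to the arguments with $\hat n(k)\ge D_t$. By induction all these functions are strictly increasing and concave, since a bucket inserts $L$ into the sorted list of increments.

If $\hat n(k)-pk$ has a maximizer in the domain of $n_t$, then rule 1 or 2 is exact. Otherwise let $k_0$ be the least argument of $n_t$. Then

$$1\le\hat n(k_0)-\hat n(k_0-1)\le p-1\qquad\text{and}\qquad\hat n(k_0-1)<D_t.$$

So $k_0$ attains both $h_t(p-1)$ and $h_t(p)$, and $0\le n_t(k_0)-D_t<p-1$. Rule 3, applied to $h_t(p-1)$, therefore subtracts exactly $k_0$ and gives $h_t(p)$.

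Finally, $\lceil(D_T-h_T(T))/T\rceil$ is the largest valid right-hand side, because the final stock lies in $[0,T-1]$.

Now use nodes $(t,p,h)$ with $0\le h<p$, starting from the nodes $(0,p,0)$. Together with an accumulated gain $G$, a node represents the bound $h-pG$. Under each rule, the new node and the change in $G$ do not depend on $G$. The length of the corresponding arc is the value at $(\bar x,\bar y)$ of the bucket added, if any, minus the change in $G$. A final arc from $(T,p,h)$ has length $-\lceil(D_T-h)/p\rceil$. As before, every path gives a valid inequality, and every system of buckets occurs with its best right-hand side.

A bucket of size $L>p$ has the same effect as a bucket of size $p$ followed by $L-p$ holes. The latter route is no longer, so such buckets can be omitted. The remaining bucket arcs go from $(t,p,h)$ to $(t',p,h)$ with $t<t'\le t+p$. Their length $\bar x_{t+1}+\bar y_{t+2}+\dots+\bar y_{t'}$ is a function of $t$ plus a function of $t'$.

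The best entering bucket arc is thus a minimum over a sliding window. With the usual monotone queue for each pair $(p,h)$, it is found in constant amortized time. There are $O(T^3)$ nodes and $O(T^3)$ other arcs. Corollary 4 supplies the facet. □

### 4.4 Start-up coefficients equal to two

**Theorem 9** *The following problem is NP-complete. Given the demands and a rational point of the linear programming relaxation of (1), does the point violate a valid inequality $ax+by\ge\gamma$ with $a\in\{0,1\}^T$ and $b\in\{0,1,2\}^T$? This holds even if the demand periods form a final segment of the horizon.*

**Proof.** The best $\gamma$ for given $a,b$ is an integer and is computed by dynamic programming, so the problem is in NP.

We reduce from ONE-IN-THREE 3SAT without negations, which is NP-complete [8, problem LO4]. An instance consists of $\kappa\ge1$ clauses, each a three-element subset of $[1,n]$. The question is whether some set of variables meets every clause exactly once.

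*Weights.* Put $L=4n^3$ and $M=L^3$. Let $w_0=M$ and $w_i=2M+i+Li^2+L^2i^3$ for $1\le i\le n$. For a three-element set $C\subseteq[1,n]$, the sum $w(C)=\sum_{i\in C}w_i$ lies strictly between $6M$ and $7M$. By a standard argument it determines $C$: its digits in base $L$ give the first three power sums of $C$.

We introduce *islands* $J_i$ of weight $w_i$ for $0\le i\le n$, and an island $G_C$ of weight $w(C)-M$ for each clause $C$. Let $N$ be one more than twice the total of these weights. For each clause we add an island $F_C$ of weight $N-w(C)>N/2$.

Consider a collection of islands of total weight $N$ that does not contain $J_0$. It contains exactly one $F_C$, and its other islands have total weight $w(C)$. A $G$-island alone weighs less than $6M$, and together with any other of these islands it weighs more than $7M$. So the other islands are three of the $J_i$. Hence

$$\text{the collection consists of }F_C\text{ and the }J_i\text{ with }i\in C.\tag{11}$$

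*The instance.* An island of weight $w$ is an interval of $4w$ periods. The horizon consists of all islands, each preceded by two spare periods. Its length is polynomial in $n$ and $\kappa$. Put $d_t=0$ for $t\le4N$ and $d_t=1$ otherwise. A set is then admissible if and only if it has at most $4N$ periods.

Let $t_i$ be the period just before $J_i$, and put $J_i^+=J_i+t_i$. Let $F_C^-$ be $F_C$ without its last three periods. For each clause $C$, let $v_C^1,\dots,v_C^4$ be the solutions with minimal start-ups and idle sets

$$F_C\cup\bigcup_{i\in C}J_i,\qquad F_C^-\cup\bigcup_{i\in C}J_i^+,\qquad F_C\cup G_C\cup J_0,\qquad F_C^-\cup G_C\cup J_0^+.$$

These sets have sizes $4N$, $4N$, $4N$ and $4N-2$. The point $(\bar x,\bar y)$ is the average of the $4\kappa$ solutions, with coordinate $x_{t_0}$ decreased by $1/(4\kappa)$.

This point lies in the relaxation. The constraints $x_{t_0}\ge0$ and $x_{t_0+1}\le x_{t_0}+y_{t_0+1}$ have slack one at $v_C^3$. The demand constraints for $t>4N$ have slack at least two at $v_C^4$, and the earlier ones follow from nonnegativity. No other constraint can become violated.

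*From a violated inequality to an assignment.* Suppose that a valid inequality of the stated form, with integer $\gamma$, is violated. The sum of its slacks at the $4\kappa$ solutions is a nonnegative integer smaller than $a_{t_0}$. So $a_{t_0}=1$ and all these slacks vanish.

The vector $v_C^1-v_C^2-v_C^3+v_C^4$ has entry $1$ at $x_{t_i}$ for $i\in C$, entry $-1$ at $x_{t_0}$, and zeros elsewhere. Therefore $\sum_{i\in C}a_{t_i}=1$ for each clause, as required.

*From an assignment to a violated inequality.* Suppose that $I\subseteq[1,n]$ meets every clause exactly once. Cut each island into segments of four periods. Extend each segment by the adjacent period on either side, provided that period lies in the same island. For $i\in I\cup\{0\}$, also extend the first segment of $J_i$ by $t_i$. For the resulting family $\mathcal B$ of intervals, consider

$$\sum_{B\in\mathcal B}z(B)\ge|\mathcal B|-(N-1).\tag{12}$$

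The intervals have distinct first periods, and no period lies in more than two of them. So (12) has coefficients of the required form, and $x_{t_0}$ has coefficient one.

To prove validity, it suffices to show that no admissible set contains $N$ of the intervals. Their segments alone cover $4N$ periods. The extensions cover nothing more only if the segments make up whole islands, none of which is a $J_i$ with $i\in I\cup\{0\}$. By (11), some clause would then be disjoint from $I$. So (12) is valid.

Each of the $4\kappa$ idle sets contains exactly $N-1$ intervals of $\mathcal B$. Its runs are longer than any interval, so no interval meets two production batches. All $4\kappa$ solutions therefore attain equality in (12), and $(\bar x,\bar y)$ violates it by $1/(4\kappa)$. □

## 5 Concluding remarks

By Corollary 4, every valid 0/1-inequality is implied by the facet-defining ones together with the linear programming relaxation. We do not claim that these inequalities describe the convex hull. As in [9], the facet results concern the formulation with overproduction, and they need not carry over when the final stock is fixed at zero.

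Separation over the whole convex hull is polynomial by linear programming, using the formulation of [10]. That approach gives no control over the coefficients of the inequality returned. Theorem 9 shows that such control is a separate problem, and that Theorem 5 cannot be extended to start-up coefficients in $\{0,1,2\}$ unless P = NP. For hardness of separating prescribed classes of knapsack inequalities, see Del Pia, Linderoth and Zhu [4]. Theorem 9 concerns valid inequalities, and we leave open the corresponding question for facet-defining ones.

Finally, Lemma 1 and the necessity of F1–F4 adapt arguments of [9]. Related structural facts may appear in the thesis [5], which was not available to us for a detailed comparison. The contributions claimed here are the sufficiency of F1–F4 in the presence of joints, Corollary 4, and Theorems 5, 8 and 9.
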